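# Transportation Polytopes with Forbidden Pairs and the Worst-Case Cost of Resource Pooling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a parallel server system with $m$ customer types and $n$ server types, $m+n$ well-chosen flexibility edges achieve complete resource pooling. Shi, Wei and Zhong proved this, and Varma and Maguluri determined when one edge can be saved. Both results let the designer connect any customer to any server. We determine how far they extend when some pairs are forbidden.

Suppose total demand equals total capacity, every customer type may use at least a fraction $\alpha$ of the capacity, and every server type may serve at least a fraction $\beta$ of the demand. First, for every integer $k\ge1$ and all positive rates, we show that $m+n-1+k$ edges suffice whenever $\alpha+\beta>1+1/(k+1)$, and we find them in polynomial time. Second, we construct systems that need this many edges with $\alpha+\beta$ arbitrarily close to $1+1/k$. In particular, $3/2$ is the threshold on $\alpha+\beta$ for the $m+n$ guarantee, whereas $\alpha+\beta>1$ suffices when all rates are equal. Third, for any prescribed fractions with sum below one, a system with $m=n$ can need $3n-4$ edges, which is within two of the general upper bound.

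## 1. Introduction

Plants, call centers and computing clusters are often modeled as parallel server systems, in which a bipartite flexibility graph specifies which servers can process which customers. Each edge is an investment in tooling or training. The designer wants few edges and short queues.

Varma and Maguluri (2021) reduced this problem, for MaxWeight scheduling in heavy traffic, to one about transportation polytopes. Queue length is governed by the *Effective Resource Pooled (ERP) number*, the least number of connected components in the support of a feasible assignment of demand to supply. Complete resource pooling (CRP) means that this number is one. A graph with ERP number $d$ has at least $m+n-d$ edges, and they proved that every attainable $d$ can be reached with at most one edge more.

Their construction needs every customer-server pair to be available. In practice, a plant may be unable to build some product, or a job may be barred from some data center. The designer must then choose within a *host* graph of allowed pairs. This changes the problem substantially: with unit rates and $m=n\ge2$, a CRP design with $m+n$ edges is a Hamilton cycle of the host. We ask three questions.

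- **Q1.** How much can be forbidden before one extra edge stops being enough?
- **Q2.** Beyond that point, how many edges are needed, and how much pooling is lost if they are not provided?
- **Q3.** Can designs meeting the best possible guarantee be computed efficiently?

### 1.1. Main Contribution

Let $\alpha$ be the least fraction of total capacity allowed to a customer, and $\beta$ the least fraction of total demand allowed to a server. We call $\gamma=\alpha+\beta-1$ the *margin* of the host. The complete host has margin one.

**The exact worst case.** Fix $\gamma_0\in(0,1)$ and $d\ge1$. Consider all rates and hosts with margin above $\gamma_0$ in which some design has ERP number at least $d$. The worst-case number of edges needed for ERP number at most $d$ is exactly
$$m+n-d+\lceil 1/\gamma_0\rceil-1 .$$
Thus one extra edge suffices when $\gamma>1/2$, and no smaller constant works (**Q1**). With a budget of $m+n$ edges, the best achievable ERP number is $\lceil1/\gamma_0\rceil-1$ in the worst case (**Q2**).

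**Two further limits.** For prescribed fractions with sum below one, CRP can require $3n-4$ edges when $m=n$. Also, the greatest common divisor (GCD) criterion of Varma and Maguluri for CRP with $m+n-1$ edges can fail after a single pair is forbidden, even with margin arbitrarily close to one.

**The algorithm.** A local search over extreme points attains the upper bound in polynomial time (**Q3**). For $d>1$, it needs an initial assignment whose support has at least $d$ components.

### 1.2. Literature Review

#### 1.2.1. Process Flexibility

Sparse flexibility goes back to the long chain of Jordan and Graves (1995); see Li et al. (2026) for recent developments. Afèche et al. (2022) study the design of bipartite queueing systems. The closest results are the $m+n$ bound of Shi et al. (2019) and its exact refinement by Varma and Maguluri (2021). Both concern the complete host. We know of no earlier bound on the number of extra edges, independent of $m$ and $n$, for arbitrary rates under a degree condition on the host.

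#### 1.2.2. Sparse Supports and Strong Connectivity

Extreme points of a transportation polytope are the assignments supported on forests (Klee and Witzgall 1968). Etkind and Lev (2022) determine their possible support sizes for uniform marginals. For unit rates and $n\ge3$, a minimal CRP graph has at most $3(n-1)$ edges (Minc 1972, Lovász and Plummer 1977). Our Theorem 2 attaches heavy leaves to the classical extremal graph for that bound. Bérczi et al. (2018) solve the corresponding augmentation problem when every edge may be added.

Completing a *fixed* extreme point to a CRP design amounts to finding a sparse strongly connected spanning subgraph of a digraph. Bessy and Thomassé (2003) bound its size using the independence number, and Hajiaghayi and Yun (2026) give recent approximation algorithms. The margin does not control that independence number, so our algorithm changes the extreme point as it proceeds.

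#### 1.2.3. Hamilton Cycles

Moon and Moser (1963) proved that a bipartite graph with $n\ge2$ vertices per side is Hamiltonian if every nonadjacent pair from opposite sides has degree sum above $n$. For unit rates, any positive margin therefore gives CRP with $m+n$ edges. Our lower bound shows that with general rates, positive margin alone gives no constant bound on the number of extra edges.

Our proof adapts the crossing-edge argument of Ore (1960) and the path rotations of Pósa (1976). Its simplest pivot is the $2\times2$ exchange in Algorithm 1 of Varma and Maguluri. The new difficulty is that, with unequal flows, a pivot along a longer cycle may empty many edges at once and disconnect the support further.

### 1.3. Outline of the Paper

Section 2 gives the model. Section 3 states the results and proves the main lower bound. Section 4 presents the algorithm. The remaining proofs are in the E-Companion.

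### 1.4. Notation

Customers form a set $\mathcal I$ of size $m$, and servers form a disjoint set $\mathcal J$ of size $n$. An edge $(i,j)$ is written with its customer first. We identify an edge set with the graph it defines on $\mathcal I\cup\mathcal J$.

## 2. Parallel Server Queues with Forbidden Pairs

### 2.1. Model

An *instance* consists of demands $\nu_i>0$ and capacities $\mu_j>0$ with $\sum_i\nu_i=\sum_j\mu_j=W$, together with a host $\mathcal H\subseteq\mathcal I\times\mathcal J$. We write $i\sim j$, and call $i$ and $j$ *adjacent*, if $(i,j)\in\mathcal H$. Define
$$\alpha=\min_{i}\frac1W\sum_{j:\,i\sim j}\mu_j,\qquad \beta=\min_j\frac1W\sum_{i:\,i\sim j}\nu_i,\qquad \gamma=\alpha+\beta-1 .$$

### 2.2. Connections to the Transportation Polytope

For $\mathcal E\subseteq\mathcal H$, let $\mathcal T_{\mathcal E}$ be the set of nonnegative matrices $x$ that vanish outside $\mathcal E$ and have row sums $\nu$ and column sums $\mu$. We call $x$ an *assignment* and $x_e$ the *flow* on $e$. Its support is $\mathcal B(x)=\{e:x_e>0\}$.

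A *design* is a set $\mathcal E\subseteq\mathcal H$ with $\mathcal T_{\mathcal E}\neq\emptyset$. Its *ERP number* is the least number of components of $\mathcal B(x)$ over $x\in\mathcal T_{\mathcal E}$. This number is one exactly when the CRP condition holds: every nonempty proper set of customers has less demand than the capacity of its neighborhood in $\mathcal E$ (Varma and Maguluri 2021, Lemma 3 and Proposition 2).

In the discrete-time model of that paper, arrivals are bounded and independent, with means $(1-\epsilon)\nu_i$ and variances tending to $\sigma_i^2$. Its equation (11) states that the stationary queue lengths under MaxWeight satisfy
$$\frac{\min_i\sigma_i^2}{2\max_i\nu_i}\,\mathrm{ERP}\;\le\;\lim_{\epsilon\downarrow0}\epsilon\,\mathbb E\Big[\sum_i\bar q_i\Big]\;\le\;\frac{\max_i\sigma_i^2}{2\min_i\nu_i}\,\mathrm{ERP}.\tag{1}$$
We use (1) only to interpret our results.

We will use two elementary facts. Pushing flow around cycles turns any assignment into one supported on a subforest of its support. A flow on a forest with integer totals at all vertices is integral, as one sees by removing leaves.

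The margin enters the proof through a counting lemma. Say that an edge $(u,v)$ *sees* a customer $i$ if $i\sim v$, and *sees* a server $j$ if $u\sim j$.

**Lemma 1.** *Suppose $\gamma>0$. Then $\mathcal T_{\mathcal H}\ne\emptyset$. For every $x\in\mathcal T_{\mathcal H}$ and every list of $p$ customers and $p$ servers, some edge of $\mathcal B(x)$ sees at least $p(1+\gamma)$ entries of the list.*

### 2.3. Goal of the Paper

Let $N_d$ be the least size of a design with ERP number at most $d$. Equivalently,
$$N_d=\min\{|\mathcal B(x)|:\ x\in\mathcal T_{\mathcal H},\ \mathcal B(x)\text{ has at most } d\text{ components}\}.$$
Clearly $N_d\ge m+n-d$.

Let $d^\star$ be the largest number of components of $\mathcal B(x)$ over $x\in\mathcal T_{\mathcal H}$. A forest attains it, so $N_d=m+n-d^\star$ for all $d\ge d^\star$. Only $d\le d^\star$ is therefore of interest.

For the complete host, integer rates and $d\le d^\star$, Theorem 2 of Varma and Maguluri (2021) gives
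$$N_d=m+n-d+\mathbb 1\{d<m+n-W/\mathrm{GCD}(\nu,\mu)\}.\tag{2}$$
Our goal is to find the largest possible excess $N_d-(m+n-d)$ under a lower bound on the margin.

## 3. Sparse Designs in a Given Host

### 3.1. Hosts with Positive Margin

**Theorem 1.** *Let $k,d\ge1$ be integers.*

*(a) Every instance with $\gamma>1/(k+1)$ and $d\le d^\star$ satisfies $N_d\le m+n-d+k$.*

*(b) For every $\gamma_0<1/k$, there is an instance with unit demands, integer capacities, $\gamma>\gamma_0$ and $d\le d^\star$ for which $N_d=m+n-d+k$.*

For $\gamma_0\in(0,1)$, the integer $k=\lceil1/\gamma_0\rceil-1$ satisfies $1/(k+1)\le\gamma_0<1/k$. The two parts therefore match for every $\gamma_0$.

| Margin exceeds $\gamma_0$, where | Worst-case number of edges for CRP |
|---|---|
| $1/2\le\gamma_0<1$ | $m+n$ |
| $1/3\le\gamma_0<1/2$ | $m+n+1$ |
| $1/(k+1)\le\gamma_0<1/k$ | $m+n-1+k$ |

For example, $m+n$ edges suffice if each customer is barred from less than a quarter of the capacity and each server from less than a quarter of the demand.

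The theorem also determines what a smaller budget can achieve.

**Corollary 1.** *Let $0\le s<k$ be integers. If $\gamma>1/(k+1)$, some design has at most $m+n+s$ edges and ERP number at most $k-s$. For every $\gamma_0<1/k$, there is an instance with unit demands and $\gamma>\gamma_0$ in which every design with at most $m+n+s$ edges has ERP number at least $k-s$.*

Suppose the arrivals in the latter instance have a common limiting variance $\sigma^2>0$. By (1), every design within the budget then has a scaled heavy-traffic MaxWeight queue length of at least $(k-s)\sigma^2/2$, against $\sigma^2/2$ under CRP.

#### 3.1.1. Proof of Theorem 1

Part (a) follows from Proposition 2 in Section 4. We prove (b).

Fix integers $a>b\ge d$. Take $k$ groups, each with $a$ customers of demand one and $b$ servers of capacity one. Allow all pairs within a group. Add a hub server of capacity $k(a-b)$ that is adjacent to every customer, and forbid all other pairs. Then $W=ka$ and
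$$\alpha=1-\frac{(k-1)b}{ka},\qquad\beta=\frac1k,\qquad\gamma=\frac1k-\frac{(k-1)b}{ka}.$$
Choose $a$ so large that $\gamma>\max\{\gamma_0,1/(k+1)\}$. An integral assignment has $kb+1$ components, so $d\le d^\star$.

Let $\mathcal B(x)$ have $c\le b$ components, and restrict $x$ to one group together with the hub. Every vertex has an integer total in this restriction, the total at the hub being $a-b$.

If the restricted support were a forest, its flows would be integral. Each of the group's $b$ servers would then be matched to a single customer and exhaust that customer's demand. These $b$ isolated edges and the hub's component would give $c\ge b+1$, a contradiction.

Hence each of the $k$ restrictions contains a cycle. These cycles are edge-disjoint, so deleting one edge from each preserves the components. It follows that
$$|\mathcal B(x)|\ge m+n-c+k.\tag{3}$$
Thus $N_d\ge m+n-d+k$, and (a) gives equality. $\square$

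### 3.2. Hosts with Negative Margin

When the guaranteed fractions sum to less than one, they give almost no improvement on the bound for arbitrary hosts.

**Theorem 2.**

*(a) If $\mathcal H$ satisfies the CRP condition, then $N_1\le m+n+\min\{m,n\}-2$.*

*(b) Let $\alpha_0,\beta_0\ge0$ with $\alpha_0+\beta_0<1$, and let $n\ge4$. There is an instance with $m=n$, integer rates, $\alpha>\alpha_0$ and $\beta>\beta_0$, whose host satisfies the CRP condition, and for which $N_1=3n-4$.*

Part (a) is the standard argument using two arborescences. We include it as a benchmark for (b).

### 3.3. The GCD Criterion

By (2), a complete host contains a CRP design with $m+n-1$ edges whenever $W\ge(m+n-1)\mathrm{GCD}(\nu,\mu)$. No margin bound below one preserves this implication.

**Proposition 1.** *For every $\gamma_0<1$, there is an instance with integer rates, one forbidden pair, $\gamma>\gamma_0$ and $W=(m+n-1)\mathrm{GCD}(\nu,\mu)$, for which $N_1=m+n$.*

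## 4. An Efficient Algorithm for Sparse Design

Throughout this section, $\gamma>1/(k+1)$ and $d\le d^\star$.

### 4.1. Chains and Configurations

The algorithm groups the components of an extreme point into trees. Within each tree, all edges without flow can be made positive by one perturbation along a path.

**Definition 1 (Chain).** Given an assignment $x$, a *chain* is a tree in $\mathcal H$ with a distinguished path
$$j_1,\ i_1,\ j_2,\ i_2,\ \dots,\ j_t,\ i_t\qquad(t\ge1),$$
called its *spine*, such that every edge of the tree with zero flow has the form $(i_l,j_{l+1})$.

We call $t$ the *length*, the server $j_1$ the *start*, and the customer $i_t$ the *end*. The start and end are the *terminals*. The edges $e_l=(i_l,j_l)$ are *rungs*, and the edges $(i_l,j_{l+1})$ are *links*. Thus every zero edge lies on the spine and is traversed from customer to server.

**Definition 2 (Configuration).** A *configuration* consists of $x\in\mathcal T_{\mathcal H}$ and a spanning forest $F$ with $\mathcal B(x)\subseteq F\subseteq\mathcal H$. The components of $F$ are $d-1$ *reserved trees*, all of whose edges have positive flow, and $r\ge0$ chains.

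The components of $\mathcal B(x)$ inside a chain are its *blocks*. They are ordered along the spine. A chain is *closed* if some customer of its last block is adjacent to some server of its first block, and *open* otherwise. A chain with one block is closed.

A configuration is *final* if $r\le k-1$, or if $r=1$ and its chain is closed.

**Lemma 2.** *From a final configuration, one can compute in polynomial time a design with ERP number at most $d$ and at most $m+n-d+k$ edges.*

We measure progress by the vector
$$\Psi=(r,L,Z,O,M),$$
ordered lexicographically. Here $L$ is the total length of the chains, $Z$ is the number of zero edges of $F$, and $O$ is the number of open chains. The last entry $M$ is the length of a shortest open chain, or zero if there is none. An *improvement* of a configuration is a configuration that is final or has smaller $\Psi$.

**Lemma 3.** *Every configuration that is not final has an improvement, which can be found in polynomial time.*

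The proof has two parts. An edge that sees both terminals of two chains lets us merge or shorten chains, and Lemma 1 supplies such an edge whenever $r\ge k+1$. At $r=k$, we add two interior vertices of a shortest open chain to the list in Lemma 1. This second part saves the last edge and makes the bound exact.

### 4.2. The Algorithm

> **Algorithm 1.**
> **Input:** the instance, $k$, $d$, and an assignment whose support has at least $d$ components. For $d=1$, any assignment will do.
> 1. Push flow around cycles until the support is a forest.
> 2. Reserve $d-1$ components. Make every other component a chain, with any one of its edges as the spine.
> 3. While the configuration is not final, replace it by the improvement from Lemma 3.
> 4. Return the design from Lemma 2.

**Proposition 2.** *If $\gamma>1/(k+1)$ and $d\le d^\star$, Algorithm 1 returns a design with ERP number at most $d$ and at most $m+n-d+k$ edges. For rational rates, it runs in polynomial time.*

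*Proof.* Each coordinate of $\Psi$ is an integer between $0$ and $m+n$. The loop therefore stops after at most $(m+n+1)^5$ iterations, and Lemma 2 applies. Every flow in a configuration is a signed sum of rates because $F$ is a forest, so the numbers have polynomial size. $\square$

## 5. Conclusion and Future Work

The one-extra-edge guarantee for clean slate design extends to all hosts with margin above $1/2$. For smaller positive margins, the worst-case number of extra edges increases by one at each reciprocal of an integer, and a local search meets this bound.

Our bounds are exact in terms of $\alpha+\beta$, but we have not determined the worst case for each pair $(\alpha,\beta)$. The examples in Theorem 1(b) have $\alpha$ close to one. Under a common lower bound on $\alpha$ and $\beta$, our results place the threshold for $m+n$ edges between $1/2$ and $3/4$. Its exact value remains open.

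---

# E-Companion

## Appendix A. Preliminaries

*Proof of Lemma 1.* By Hall's condition for transportation problems, $\mathcal T_{\mathcal H}\neq\emptyset$ if every nonempty $S\subseteq\mathcal I$ has demand at most the capacity of its neighborhood. This is clear if the neighborhood is $\mathcal J$. Otherwise some server has no neighbor in $S$, so the demand of $S$ is at most $(1-\beta)W<\alpha W$. The neighborhood of any one member of $S$ already has capacity at least $\alpha W$.

The edges that see a customer $i$ carry total flow $\sum_{j:\,i\sim j}\mu_j\ge\alpha W$. Likewise, those that see a given server carry at least $\beta W$. An edge drawn with probability $x_e/W$ therefore sees at least $p(\alpha+\beta)$ entries on average. $\square$

We record four properties of configurations.

**Symmetry.** Exchanging customers with servers and reversing every spine preserves all the definitions.

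**Moving terminals.** The start of a chain may be moved to any server of its first block, and the end to any customer of its last block. The new spine crosses the same zero edges in the same direction.

**Splitting.** Deleting a zero link cuts a chain into two chains with the same total length.

**Joining.** Suppose a customer in the last block of one chain is adjacent to a server in the first block of another. Moving the terminals and adding this edge as a zero link joins the chains, so $r$ drops by one. If no terminal moves, their lengths add.

In a closed chain, *any* block can be made last before joining. To do so, add an edge from a customer of the last block to a server of the first, and delete the zero link leaving the desired block. Similarly, any block can be made first.

*Proof of Lemma 2.* We have $|F|=m+n-(d-1)-r$. If $r=0$, return $F$.

Suppose $r=1$ and the chain is closed. If it has one block, return $F$. Otherwise move its terminals so that they are adjacent. For small $\delta>0$, add $\delta$ to the edge between the terminals and to each link, and subtract $\delta$ from each rung. The resulting assignment has a support with $d$ components and $m+n-d+1$ edges.

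In the remaining case, $1\le r\le k-1$. Order the chains cyclically as $Q_1,\dots,Q_r$. By Lemma 1 with $p=1$, for each $s$ there is an edge $f_s=(u_s,v_s)\in\mathcal B(x)$ that sees the end of $Q_s$ and the start of $Q_{s+1}$. Make the following changes for every $s$, cumulatively:

- Add $\delta$ to the links of $Q_s$, to the edge from its end to $v_s$, and to the edge from $u_s$ to the start of $Q_{s+1}$.
- Subtract $\delta$ from the rungs of $Q_s$ and from $f_s$.

All vertex totals are preserved, and only edges with positive flow are decreased. For small $\delta$, the new support consists of $F$ and at most $2r$ further edges. All chains lie in one component, so there are at most $d$ components. The number of edges is at most $m+n-d+1+r\le m+n-d+k$. $\square$

## Appendix B. Pushing Flow Through a Chain

An edge of $F$ is *pendant* if it lies on no spine. Deleting a pendant edge of a chain leaves one piece disjoint from the spine. The endpoint in that piece is called *outer*. For an edge of a reserved tree, both endpoints count as outer.

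**Lemma 4.** *Let $Q$ be a chain with spine $j_1,i_1,\dots,j_t,i_t$, and let $g$ be its least rung flow. Let $e=(u,v)\in\mathcal B(x)$ lie in another tree $R$ of $F$ and see both terminals of $Q$. Changing only $Q$ and $R$, we can obtain a configuration as follows.*

1. *If $x_e<g$, then $Q$ is absorbed into $R$. Neither $L$ nor $Z$ increases.*
2. *If $x_e>g$, or if $x_e=g$ and $e$ is a link, then $Q$ is absorbed or becomes shorter. All other spines are unchanged.*
3. *If $x_e=g$ and $e$ is a rung, then $Q$ is absorbed and $L$ is unchanged. When $t=1$, $Z$ increases by exactly one.*
4. *If $x_e=g$ and $e$ is pendant with $u$ outer, then $Q$ is replaced by a chain with end $u$, and all other spines are unchanged. When $t=1$, the new spine is $j_1,u$ and $Z$ is unchanged. Symmetrically, if $v$ is outer, it can be made the start.*

*Proof.* Add $(u,j_1)$ and $(i_t,v)$ to $F$. This creates the single cycle
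$$u,\ j_1,\ i_1,\ \dots,\ j_t,\ i_t,\ v,\ u.$$
Let $\theta=\min\{g,x_e\}>0$. Add $\theta$ to the two new edges and to the links of $Q$. Subtract $\theta$ from $e$ and from the rungs of $Q$. This gives an assignment in which the new edges and all former links of $Q$ are positive. Let $e_p$ and $e_q$ be the first and last rungs whose original flow was $g$.

*Case 1.* Delete $e$. Every other edge of the cycle is positive. If $e$ was on the spine of $R$, replace it there by the rest of the cycle. That spine gains length $t$ and crosses its zero edges in the same direction as before.

*Case 2.* Delete $e_p$ and $e_q$. The part of $Q$ up to $j_p$ now hangs from $u$, and the part from $i_q$ onward hangs from $v$. Both parts have positive flows. Since $e$ is still positive or is a link, $R$ remains a reserved tree or a chain with the same spine.

If $p=q$, nothing is left of $Q$. Otherwise give the remaining piece the spine
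$$j_q,\ i_{q-1},\ j_{q-1},\ \dots,\ j_{p+1},\ i_p.$$
Its zero edges are former rungs, which are now links. Its length is $q-p<t$.

*Case 3.* Delete $e$. In the spine of $R$, replace the consecutive vertices $v,u$ by $v,i_t,j_t,\dots,i_1,j_1,u$. All former rungs of $Q$ become links. If $t=1$, the only new zero edge is $e_1$.

*Case 4.* Delete $e$ and $e_q$. The part of $Q$ from $i_q$ onward has positive flows and hangs from $v$. The tree containing $v$ takes the place of $R$ and retains its spine, if it had one. Give the other tree the spine
$$j_q,\ i_{q-1},\ \dots,\ i_1,\ j_1,\ u.$$
Its zero edges are former rungs of $Q$, which are now links. If $t=1$, both emptied edges have been deleted, so $Z$ is unchanged. $\square$

## Appendix C. Proof of Lemma 3

Take a configuration that is not final. We examine polynomially many explicit modifications. At each point we may assume that none of the earlier ones has produced an improvement.

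**Step 1 (Trimming).** *In every chain of length at least two, the first and last links have zero flow.*

Otherwise we could drop the first two or the last two vertices from the spine and reduce $L$.

**Step 2 (Edges that see both terminals).** *Suppose $e\in\mathcal B(x)$ sees both terminals of a chain $P$ and does not lie in $P$. Then $e$ is pendant, and no outer endpoint of $e$ is adjacent to a terminal of a chain other than $P$.*

Indeed, cases 1–3 of Lemma 4 reduce $(r,L)$, so case 4 must apply. It makes any chosen outer endpoint a terminal of $P$ and leaves the other spines unchanged. If that endpoint were adjacent to a terminal of another chain, we could join the two chains.

It follows that *no edge of $\mathcal B(x)$ sees both terminals of two chains*. Such an edge would lie outside one of them, and both its endpoints would be adjacent to terminals of the other.

**Step 3 (Counting).** If $r\ge k+1$, apply Lemma 1 to the terminals of $k+1$ chains. Since
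$$(k+1)(1+\gamma)>k+2,\tag{4}$$
some edge sees at least $k+3$ of them. It then sees both terminals of two chains, contrary to Step 2. As the configuration is not final, we conclude that $r=k$.

Call an edge of $\mathcal B(x)$ *central* if it sees at least $k+1$ of the $2k$ terminals. Central edges exist by Lemma 1. By Step 2, a central edge sees both terminals of one chain and exactly one terminal of every other chain.

*No central edge lies in a closed chain, and some chain is open.* For $k=1$, the only chain is open because the configuration is not final. Now let $k\ge2$. A central edge in a closed chain has an endpoint adjacent to a terminal of another chain, which permits a join. A central edge in a reserved tree contradicts Step 2, since both its endpoints are outer. Hence every central edge lies in an open chain.

**Step 4 (Two more test vertices).** Let $Q$ be a shortest open chain, with spine $j_1,i_1,\dots,j_t,i_t$. Then $t\ge2$. By Step 1, its first block $K^-$ meets the spine only in $e_1$, and its last block $K^+$ only in $e_t$.

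Apply Lemma 1 to the $2k$ terminals together with $i_1$ and $j_t$. By (4), some $e=(u,v)\in\mathcal B(x)$ sees at least $k+3$ of these vertices. It sees at most $k+1$ terminals. Therefore *$e$ is central and sees both $i_1$ and $j_t$.* Let $P$ be the chain both of whose terminals $e$ sees, possibly $Q$ itself.

We claim that
$$\text{if $e$ sees $i_t$ and $e\notin K^+$, then $x_e=x_{e_t}$ and $e$ is not a link.}\tag{5}$$
Split off $K^+$ as a chain with spine $j_t,i_t$. This changes $(r,L,Z)$ to $(r+1,L,Z-1)$, and $e$ sees both terminals of the new chain.

Case 1 of Lemma 4 would restore $r$, with total length at most $L$ and at most $Z-1$ zero edges. Case 2 would restore $r$, with total length $L-1$. Either is an improvement, which proves (5). By symmetry,
$$\text{if $e$ sees $j_1$ and $e\notin K^-$, then $x_e=x_{e_1}$ and $e$ is not a link.}\tag{6}$$

**Step 5 ($e$ is pendant).** By symmetry, assume that $u$ is outer. Recall that $u$ is adjacent to the start of $P$.

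*Case I: $e$ sees $i_t$.* If $e\in K^+$, then $u$ lies in the last block of $Q$. This contradicts openness when $P=Q$, and permits a join when $P\ne Q$. So $e\notin K^+$.

By (5), we may split off $K^+$, apply case 4 of Lemma 4, and restore the link $(i_{t-1},j_t)$. This preserves $(r,L,Z)$ and makes $u$ the end of $Q$. If $P\neq Q$, join $Q$ to $P$. If $P=Q$, then $Q$ is now closed. By Step 3, no previously closed chain was changed, so $O$ decreases.

*Case II: $e$ does not see $i_t$.* Then $P\ne Q$, and $e$ sees $j_1$, so $u\sim j_1$. Step 2 forces $e\in P$. Hence $P$ is open by Step 3.

By (6), we may split off $K^-$ and apply case 4 of Lemma 4. This gives a chain with spine $j_1,u$, which we join to the start of $P$. Altogether $(r,L,Z)$ is preserved, only the open chains $P$ and $Q$ change, and $Q$ becomes shorter. Either $O$ decreases, or $O$ is unchanged and $M$ decreases.

**Step 6 ($e$ lies on a spine).** By Step 2, $e\in P$, and so $P$ is open.

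*Case III: $P\ne Q$.* By symmetry, assume that $e$ sees $i_t$. By (5), $e$ is a rung and $x_e=x_{e_t}$. Split off $K^+$ and apply case 3 of Lemma 4. Again $(r,L,Z)$ is preserved, only $P$ and $Q$ change, and $Q$ becomes shorter. Thus $(O,M)$ decreases.

*Case IV: $P=Q$.* Now $u\sim j_1$ and $i_t\sim v$. Since $Q$ is open, $e$ lies in neither $K^+$ nor $K^-$. By (6), $e=e_l$ for some $1<l<t$, and $x_e=x_{e_1}$. Put
$$a=\min_{s<l}x_{e_s},\qquad b=\min_{s>l}x_{e_s},\qquad\theta=\min\{b,\ x_e-a\}.$$
Since $a\le x_{e_1}=x_e$, we have $\theta\ge0$. Let $q<l$ be the last index with $x_{e_q}=a$, and let $p>l$ be the first index with $x_{e_p}=b$.

Add the allowed edges $(i_l,j_1)$ and $(i_t,j_l)$. Push $a$ around the cycle $j_1,i_1,\dots,j_l,i_l,j_1$, and push $\theta$ around the cycle $j_l,i_l,\dots,j_t,i_t,j_l$. In both cycles, decrease the rungs and increase the other edges. The result is an assignment because $\theta\le b$ and $a+\theta\le x_e$.

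Suppose first that $\theta=b$. Delete $e_q$ and $e_p$, and give the resulting tree the spine
$$j_q,i_{q-1},\dots,i_1,j_1,\quad i_l,j_l,\quad i_t,j_t,\dots,j_{p+1},i_p .$$
Its only possible zero edges are the former rungs $e_s$ with $s<q$, $s=l$ or $s>p$. All of these are now links. The length is $q+1+(t-p)\le t-1$, so $L$ decreases.

Suppose instead that $\theta<b$. Then $e$ has been emptied. Delete $e$ and $e_q$, and give the resulting tree the spine
$$j_q,i_{q-1},\dots,i_1,j_1,\quad i_l,j_{l+1},i_{l+1},\dots,j_t,i_t,\quad j_l,i_{l-1},\dots,j_{q+1},i_q .$$
Its rungs are the former links preceding $e_l$, the edge $(i_l,j_1)$, and the former rungs following $e_l$. Their flows are at least $a$, $a$ and $b-\theta$, respectively, and hence positive. Pendant flows are unchanged, so this tree is a chain. It is closed because $i_q\sim j_q$.

If $k=1$, the configuration is now final. If $k\ge2$, an endpoint of the central edge $e$ lies in this closed chain and is adjacent to a terminal of another chain. Joining them reduces $r$.

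Every case gives an improvement. $\square$

## Appendix D. Remaining Proofs

*Proof of Corollary 1.* If $k-s\le d^\star$, apply Theorem 1(a) with $d=k-s$. Otherwise any forest support has fewer than $m+n$ edges and fewer than $k-s$ components.

For the lower bound, take the instance of Section 3.1.1 with $b=k$. By (3), a design with ERP number $c\le k$ and at most $m+n+s$ edges has $c\ge k-s$. If $c>k$, there is nothing to prove. $\square$

*Proof of Theorem 2.* (a) Take an assignment supported on a forest. It has $c\le\min\{m,n\}$ components. Draw an arc from one component to another if a customer of the first is adjacent to a server of the second.

This digraph is strongly connected, since a nonempty proper set of components with no outgoing arc would violate the CRP condition. An in-arborescence and an out-arborescence with a common root use at most $2(c-1)$ arcs. Add corresponding host edges to the forest, obtaining a design $\mathcal E$ with at most $m+n+c-2$ edges.

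Suppose a nonempty proper set of customers had demand equal to the capacity of its neighborhood in $\mathcal E$. Together with that neighborhood, it would be a union of forest components with no selected arc leaving it. This is impossible, so $\mathcal E$ satisfies the CRP condition.

(b) Put $h=n-2\ge2$. Take customers $i_1,\dots,i_h$ and servers $j_1,\dots,j_h$ of rate one. For positive integers $A,B$, add customers $u,u'$ with demands $A,B+1$, and servers $v,v'$ with capacities $B,A+1$. Allow exactly the pairs $(i_l,j_l)$ and all pairs containing $u'$ or $v'$. Then
$$W=A+B+1+h,\qquad\alpha\ge\frac{A+1}{W},\qquad\beta\ge\frac{B+1}{W}.$$
Since $\alpha_0+\beta_0<1$, suitable large $A$ and $B$ give $\alpha>\alpha_0$ and $\beta>\beta_0$.

The assignments are exactly those given by
$$x_{uv'}=A,\quad x_{u'v}=B,\quad x_{i_lv'}=x_{u'j_l}=y_l,\quad x_{i_lj_l}=1-y_l,\quad x_{u'v'}=1-\sum_ly_l,$$
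where $y_l\ge0$ and $\sum_ly_l\le1$. A connected support needs every $y_l>0$. As $h\ge2$, this forces every $y_l<1$, so the support has at least $3h+2=3n-4$ edges. Taking $y_l=1/h$ gives a connected support of exactly this size. $\square$

*Proof of Proposition 1.* Take $m=2$, $\nu=(1,n)$ and $\mu=(2,1,\dots,1)$. Forbid only the pair formed by the first customer and the first server. The GCD is one, $W=n+1=m+n-1$, and $\gamma=(n-2)/(n+1)$. Choose $n$ so that $\gamma>\max\{\gamma_0,1/2\}$.

An assignment supported on a forest is integral. It therefore sends the first customer's demand to a single server of capacity one, and that edge is a separate component. No support is a spanning tree, so $N_1\ge m+n$. Theorem 1(a) gives equality. $\square$
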